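\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\informal}[2]{\par\medskip\noindent\textbf{Theorem \ref{#1}.} \emph{#2}\par\medskip}

\title{\bf An entropic central limit theorem\\ for symmetric random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a random vector in $\R^n$ whose density is invariant under sign changes of the coordinates, and let $S=\sum_i X_i/\sqrt n$. Hao and Jog proved that $h(S)\ge h(X)/n$. We show that joint entropy also strengthens the central limit theorem for $S$, with no independence or mixing assumption. If the relative entropy of $X$ from the standard Gaussian is $O(n)$, then weak convergence of $S$ to a standard Gaussian implies convergence in total variation. It implies convergence in relative entropy if the normalized information densities of $X$ are uniformly integrable. We prove Berry--Esseen bounds in terms of the information density and a fourth-moment quantity $L$. When $L=O(1/n)$, a relative entropy of $o(n\log n)$ suffices for convergence in total variation, and this order is optimal. For densities at most $K^n$ times the Gaussian density, weak convergence implies convergence of the R\'enyi entropy of order $\alpha>1$ when $K^{\alpha-1}<2$, but not when $K^{\alpha-1}>2$.
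\end{abstract}

\section{Introduction}

The entropic central limit theorem of Barron \cite{Bar} states that if $X_1,X_2,\dots$ are i.i.d.\ with mean $0$, variance $1$ and finite differential entropy, then
\[
D(S_n)\to0,\qquad\text{where } S_n=\frac{X_1+\dots+X_n}{\sqrt n}.
\]
Here $D$ is relative entropy with respect to the standard Gaussian law. Bobkov, Chistyakov and G\"otze \cite{BCG} proved Berry--Esseen bounds, in total variation and in relative entropy, for independent summands whose standardized entropies are bounded below. Entropic methods have been applied to weakly dependent systems by Carlen and Soffer \cite{CS} and Johnson \cite{Joh}, and to conditionally independent summands by Ye et al.\ \cite{Ye}.

Our starting point is an inequality in which symmetry takes the place of independence. A random vector $X$ in $\R^n$ is \emph{symmetric} if its law is unchanged when the signs of any of its coordinates are flipped. For such vectors, Hao and Jog \cite{HJ} proved that $S=\sum_iX_i/\sqrt n$ satisfies $h(S)\ge h(X)/n$. In terms of relative entropy, this reads
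\begin{equation}\label{eq:HJ}
D(S)\le \frac{D(X)}{n}.
\end{equation}
Madiman, Nayar and Tkocz \cite{MNT} gave a complex analogue, and a short proof in dimensions that admit a Hadamard matrix. If $D(X)=O(n)$, then inequality \eqref{eq:HJ} keeps $D(S)$ bounded. For i.i.d.\ standardized coordinates, the same hypothesis makes $D(S)$ tend to zero. We ask whether symmetry can replace independence in this stronger conclusion too.

Weak convergence of $S$ is well understood. Given the magnitudes $|X_i|$, the coordinates are independent, and Berry--Esseen bounds for distribution functions appear in Meckes and Meckes \cite{MM} and Goldstein and Shao \cite{GS}. Klartag \cite{Kla} obtained the rate $1/n$ when $X$ is also isotropic and uniform on a convex body. However, conditioning on the magnitudes makes $S$ discrete, so it says nothing about the density of $S$. Nor need any single coordinate provide smoothing. If we condition a Gaussian vector on $|S|\le e^{-n}$ and flip its signs at random, then $D(X)=O(n)$, yet given the other coordinates each $X_i$ lies in a set of exponentially small measure.

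The answer involves the \emph{normalized information density}
\[
\iota=\frac1n\log\frac{f_X(X)}{\varphi_n(X)},
\]
where $\varphi_n$ is the standard Gaussian density. Its mean is the right hand side of \eqref{eq:HJ}. Let $G$ be a standard Gaussian random variable. In short form, our first result is as follows.

\informal{thm:clt}{For symmetric vectors with $D(X)=O(n)$, weak convergence of $S$ to $G$ implies convergence in total variation. If the variables $\iota$ are uniformly integrable, it implies $D(S)\to0$.}

To give a rate, we define
\begin{equation}\label{eq:L}
V=\frac1n\sum_{i=1}^nX_i^2,\qquad \ell=\frac1{n^2}\sum_{i=1}^nX_i^4,\qquad L=|\E V-1|+\E(V-1)^2+\E\ell .
\end{equation}
For example, $L=O(1/n)$ if the coordinates have unit variances and bounded fourth moments, and $\operatorname{Var}\|X\|^2=O(n)$.

\informal{thm:rate}{For every symmetric $X$ with a density and every $M\ge1$,
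\[
\tv(S,G)\le CMe^{2M}L+\P(\iota>M),\qquad D(S)\le CM^2e^{2M}L+\E[\iota+2;\,\iota>M].
\]}

Thus, when $L$ is small, only the values of $\iota$ above roughly $\frac12\log(1/L)$ contribute to $D(S)$. To our knowledge, these are the first limit theorems for the density of $S$ in which joint entropy is the only regularity assumption on a dependent symmetric vector.

\paragraph{Sharpness:} The factor $e^{2M}$ in the total variation bound is needed, and so is the first power of $L$. When $L=O(1/n)$, we obtain
\[
\limsup \tv(S,G)\le\limsup\frac{2D(X)}{n\log n},
\]
and the constant $2$ is optimal. Uniform integrability cannot be omitted from Theorem \ref{thm:clt}: both sides of \eqref{eq:HJ} may have the same positive limit while $\tv(S,G)\to0$. For R\'enyi entropies there is a different threshold.

\informal{thm:renyi}{For symmetric vectors with $f_X\le K^n\varphi_n$, weak convergence of $S$ to $G$ implies convergence of the R\'enyi entropy of order $\alpha>1$ if $K^{\alpha-1}<2$, and does not imply it if $K^{\alpha-1}>2$.}

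The main step is Lemma \ref{lem:smooth}, which shows that the density of $S$ has almost no high frequencies. We use a small block of coordinates to make the density essentially bounded, and the remaining coordinates to damp its Fourier transform. The closest earlier idea is Tikhomirov's theorem \cite[Theorem B]{Tik} that a Bernoulli sum with random coefficients is well spread outside an event of superexponentially small probability. We do not use that theorem. We do borrow the truncation of densities from \cite{BCG}, the averaging of a squared Fourier transform over directions from Kaufman \cite{Kau}, and a count of sign vectors from Odlyzko \cite{Odl}. The low frequencies are handled by a standard characteristic function estimate, as in \cite{BCG,Kla}.

Section \ref{sec:main} proves Theorems \ref{thm:clt} and \ref{thm:rate}, and Section \ref{sec:sharp} discusses their sharpness. Section \ref{sec:ext} treats R\'enyi entropies and vectors that are not symmetric. The lemmas are proved in Appendix \ref{app}.

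\paragraph{Notation:} Logarithms are natural, and $C$ denotes absolute constants that may change from line to line. The vector $X$ always has a density $f_X$. The standard Gaussian measure on $\R^n$ is $\gamma_n$, and $\varphi=\varphi_1$. We write
\[
D(X)=\int f_X\log\frac{f_X}{\varphi_n},\qquad \tv(S,G)=\int(f_S-\varphi)_+,\qquad \|u\|_*=\int_\R(1+s^2)|u(s)|\,ds .
\]
If $\E\|X\|^2=n$, then $D(X)=\frac n2\log2\pi e-h(X)$. For $\e\in\{\pm1\}^n$, let $f_\e$ be the density of $S^\e=\e\cdot X/\sqrt n$. The uniform average over $\e$ is written $\E_\e$. When $X$ is symmetric, every $f_\e$ equals $f_S$. Put $\hat u(\xi)=\int e^{i\xi s}u(s)\,ds$. We fix an even Schwartz function $w$ with $\mathbf 1_{[-1,1]}\le\hat w\le\mathbf 1_{[-2,2]}$, and let $w_T(s)=Tw(Ts)$.

\section{Main results}\label{sec:main}

\begin{definition}
A random vector $X$ in $\R^n$ is \emph{symmetric} if $f_X(x)=f_X(|x_1|,\dots,|x_n|)$ for all $x$. It is \emph{$K$-dominated} if $f_X\le K^n\varphi_n$.
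\end{definition}

For a sequence of vectors $X^{(n)}$ in $\R^n$, the associated quantities carry a subscript $n$.

\begin{theorem}\label{thm:clt}
Let $X^{(n)}$ be symmetric with $\sup_nD(X^{(n)})/n<\infty$, and suppose that $S_n$ converges weakly to $G$. Then $\tv(S_n,G)\to0$, and
\begin{equation}\label{eq:defect}
\limsup_{n\to\infty}D(S_n)\le\lim_{M\to\infty}\limsup_{n\to\infty}\E[\iota_n;\,\iota_n>M].
\end{equation}
In particular, $D(S_n)\to0$ if $(\iota_n)$ is uniformly integrable.
\end{theorem}

For i.i.d.\ coordinates with $D(X_1)<\infty$, the variable $\iota_n$ is an average of i.i.d.\ integrable variables. Hence Theorem \ref{thm:clt} contains the symmetric case of Barron's theorem.

The proof uses two lemmas. They hold for arbitrary vectors after averaging over $\e$, and we state them in that form for use in Section \ref{sec:ext}.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_0\ge1$ such that the following holds. If $X$ is $K$-dominated, $K\ge e$, and $C_0K\sqrt{\log K}\le T\le\sqrt n$, then
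\[
\E_\e\|f_\e-f_\e*w_T\|_*\le CT^{-3}.
\]
\end{lemma}

\begin{lemma}\label{lem:entropy}
Let $n\ge4$ and $M\ge1$, and let $f_\e^M$ be the density of the measure $\P(S^\e\in\cdot\,,\ \iota\le M)$. Then
\[
\E_\e D(S^\e)\le CM\,\E_\e\|(f^M_\e-\varphi)_+\|_*+\E[\iota+2;\,\iota>M]+3nMe^{8M-n/30}.
\]
\end{lemma}

We also record two elementary bounds. Since $\int f_X\log_+(\varphi_n/f_X)\le1$,
\begin{equation}\label{eq:markov}
M\,\P(\iota>M)\le\E\iota_+\le\frac{D(X)+1}{n}.
\end{equation}
Next, $\E_\e(\e\cdot x)^4\le3\|x\|^4$ and $\int\|x\|^{4n}d\gamma_n=n(n+2)\cdots(5n-2)\le(5n)^{2n}$. H\"older's inequality therefore gives
\begin{equation}\label{eq:fourth}
\E_\e\int s^4f_\e^M(s)\,ds\le3\,\E[V^2;\,\iota\le M]\le3\big(\E[V^{2n};\,\iota\le M]\big)^{1/n}\le75e^M .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We use symmetry and weak convergence only through their consequence
\begin{equation}\label{eq:weak}
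\E_\e|\hat f_\e(\xi)-e^{-\xi^2/2}|^2\to0\qquad\text{for every }\xi\in\R .
\end{equation}
Let $\Delta=\sup_n(D(X^{(n)})+1)/n$ and fix $M\ge\max(1,2\Delta)$. By \eqref{eq:markov}, $\P(\iota_n>M)\le\Delta/M\le1/2$. So $X^{(n)}$ conditioned on $\{\iota_n\le M\}$ is $2e^M$-dominated. We apply Lemma \ref{lem:smooth} to this conditional law and bound the rest by its mass. For all large $T$ and all $n\ge T^2$, this gives
\[
\E_\e\|f_\e-f_\e*w_T\|_1\le CT^{-3}+C\Delta/M .
\]
Splitting $\tv(S_n^\e,G)=\int(\varphi-f_\e)_+$ at $|s|=T$, we get
\[
\tv(S_n^\e,G)\le\P(|G|>T)+\|\varphi-\varphi*w_T\|_1+\sqrt{2T}\,\|(\varphi-f_\e)*w_T\|_2+\|f_\e*w_T-f_\e\|_1 .
\]
The average of the third term tends to $0$ as $n\to\infty$, by Plancherel's identity, \eqref{eq:weak} and dominated convergence. Letting $n\to\infty$, then $T\to\infty$, and then $M\to\infty$, we conclude that $\E_\e\tv(S_n^\e,G)\to0$.

For fixed $M$, the Cauchy--Schwarz inequality and $f_\e^M\le f_\e$ give
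\[
\E_\e\|(f_\e^M-\varphi)_+\|_*\le\Big(\E_\e\int(1+s^2)^2f_\e^M\Big)^{1/2}\big(\E_\e\tv(S_n^\e,G)\big)^{1/2},
\]
which tends to $0$ by \eqref{eq:fourth}. Lemma \ref{lem:entropy} now shows that
\[
\limsup_n\E_\e D(S_n^\e)\le\limsup_n\E[\iota_n;\,\iota_n>M]+2\Delta/M .
\]
Letting $M\to\infty$ proves \eqref{eq:defect}.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $X$ be a symmetric random vector in $\R^n$, and define $L$ by \eqref{eq:L}. For every $M\ge1$,
\begin{align}
\tv(S,G)&\le CMe^{2M}L+\P(\iota>M),\label{eq:tv}\\
D(S)&\le CM^2e^{2M}L+\E[\iota+2;\,\iota>M].\label{eq:kl}
\end{align}
\end{theorem}

We need a quantitative bound on the low frequencies. Let $\psi_v$ be the $\mathcal N(0,v)$ density. For $x\in\R^n$, let $\mu_x$ be the law of $\e\cdot x/\sqrt n$ with $\e$ uniformly random.

\begin{lemma}\label{lem:low}
Let $T\ge1$ and $x\in\R^n$. If $V$ and $\ell$, evaluated at $x$, satisfy $1/2\le V\le2$ and $\ell\le(8T)^{-2}$, then $\|\mu_x*w_T-\psi_V\|_*\le CT^{-2}$.
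\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Assume that $L<\infty$. By the Cauchy--Schwarz inequality, $\ell\ge V^2/n$, and hence $L\ge1/(2n)$. All the $f_\e^M$ equal one function $f^M$. We claim that
\begin{equation}\label{eq:claim}
\|(f^M-\varphi)_+\|_*\le CMe^{2M}L .
\end{equation}
The frequency cutoff will depend on the size of $\ell$. Put $K=2e^M$ and $T_j=2^jC_0K\sqrt{\log K}$ for $j\ge0$, so that $T_0^2\le CMe^{2M}$. Define the events
\[
J=\{1/2\le V\le2\},\qquad E_j=J\cap\{\iota\le M\}\cap\{(16T_j)^{-2}<\ell\le(8T_j)^{-2}\}.
\]
The $E_j$ are disjoint and invariant under sign changes of $X$. On $J$ we have $\ell\ge1/(4n)$. So $E_j$ is empty unless $T_j\le\sqrt n$, which leaves at most $n$ indices. Call $j$ \emph{good} if $\P(E_j)\ge2^{-n}$.

Let $B$ be the part of $\{\iota\le M\}$ not covered by the good $E_j$, and let $f_B$ be the density of $\P(S\in\cdot\,,B)$. Outside $J$ we have $1+V\le10(V-1)^2$, so
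\begin{equation}\label{eq:bad}
\|f_B\|_*=\E[1+V;B]\le10\,\E(V-1)^2+3\,\P\big(\ell>(8T_0)^{-2}\big)+3n2^{-n}\le CT_0^2L .
\end{equation}

For good $j$, let $f_j$ be the conditional density of $S$ given $E_j$. The conditional law of $X$ is symmetric and $K$-dominated, and $f_j$ is the density of the mixture $\E[\mu_X\mid E_j]$. Lemmas \ref{lem:smooth} and \ref{lem:low} with $T=T_j$ give
\begin{equation}\label{eq:good}
\big\|f_j-\E[\psi_V\mid E_j]\big\|_*\le CT_j^{-2}\le C\,\E[\ell\mid E_j].
\end{equation}

Taylor's formula in $v$ gives $\|\psi_v-\varphi-(v-1)\varphi''/2\|_*\le C(v-1)^2$ for $1/2\le v\le2$. Also, $|\E[V-1;J]|\le|\E V-1|+2\,\E(V-1)^2$. Therefore
\begin{equation}\label{eq:mix}
\big\|\E[\psi_V;J]-\varphi\big\|_*\le C\big(\P(J^c)+|\E[V-1;J]|+\E(V-1)^2\big)\le CL .
\end{equation}
Since the $E_j$ are disjoint subsets of $J$, we have the pointwise bound
\[
f^M-\varphi\le f_B+\sum_{j\text{ good}}\P(E_j)\big(f_j-\E[\psi_V\mid E_j]\big)+\big(\E[\psi_V;J]-\varphi\big).
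\]
Now \eqref{eq:bad}, \eqref{eq:good} and \eqref{eq:mix} prove \eqref{eq:claim}. Inequality \eqref{eq:tv} follows, because $\int(f_S-\varphi)_+\le\int(f^M-\varphi)_++\P(\iota>M)$.

If $e^{2M}L\ge1$, then \eqref{eq:kl} follows from \eqref{eq:HJ}, since $\E\iota\le M+\E[\iota;\,\iota>M]$. Otherwise $e^{2M}<2n$. In that case $n\ge4$, and the last term in Lemma \ref{lem:entropy} is at most $C/n\le CL$. That lemma and \eqref{eq:claim} give \eqref{eq:kl}.
\end{proof}

\begin{corollary}\label{cor}
If the vectors $X^{(n)}$ are symmetric and $L_n\to0$, then
\[
\limsup_{n\to\infty}\tv(S_n,G)\le\limsup_{n\to\infty}\frac{2D(X^{(n)})}{n\log(1/L_n)}.
\]
\end{corollary}

\begin{proof}
Take $M=\frac12\log(1/L_n)-\log\log(1/L_n)$ in \eqref{eq:tv}, and use \eqref{eq:markov}.
\end{proof}

\section{Sharpness}\label{sec:sharp}

The power of $L$ in \eqref{eq:tv} cannot be raised. Indeed, if the coordinates are i.i.d.\ and uniform on $[-\sqrt3,\sqrt3]$, then $\iota\le2$ and $L\asymp1/n$. Their fourth cumulant is nonzero, so $|\E\cos S-\E\cos G|\asymp1/n$.

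Our other examples come from one family. Let $0<\sigma\le n^{-1/2}$ and $0<\delta\le1$. Let $\e$ be a uniformly random sign vector and $\Gamma$ an independent standard Gaussian vector. Using an independent coin, define
\begin{equation}\label{eq:example}
X=\begin{cases}\e+\sigma\Gamma&\text{with probability }\delta,\\ \Gamma&\text{with probability }1-\delta.\end{cases}
\end{equation}
This vector is symmetric. Both components have $L\le C/n$, and $L$ is convex in the law, so $L\asymp1/n$. The density of $\e+\sigma\Gamma$ is at most $(2\pi\sigma^2)^{-n/2}$. Hence $\iota\le\log(1/\sigma)+V/2$ when $\delta=1$. For general $\delta$, convexity gives
\begin{equation}\label{eq:exD}
D(X)\le\delta n\big(\log(1/\sigma)+1\big).
\end{equation}

\subsection{Sharpness in total variation}

\begin{proposition}
Inequality \eqref{eq:tv} fails if $CMe^{2M}$ is replaced by any positive function $\kappa(M)=o(e^{2M})$. Moreover, for every $\delta\in(0,1]$ there is a symmetric sequence with $L_n\asymp1/n$ for which both sides in Corollary \ref{cor} equal $\delta$.
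\end{proposition}

\begin{proof}
Take $\sigma=\eta/\sqrt n$, where $\eta=\eta_n\to0$. Let $A$ be the set of points within $\sqrt{\eta/n}$ of $n^{-1/2}\mathbb Z$. Then $\gamma_1(A)\le C\sqrt\eta$, while the normalized sum of $\e+\sigma\Gamma$ lies in $A$ with probability at least $\P(|G|\le\eta^{-1/2})$. It follows that $\tv(S_n,G)\to\delta$.

For the first claim, take $\delta=1$ and $M=\log(1/\sigma)+1$. Then $\P(\iota>M)\le\P(V>2)\to0$, and
\[
\kappa(M)L\le C\eta^{-2}\sup_{t\ge\frac12\log n}\kappa(t)e^{-2t}.
\]
This tends to $0$ if $\eta\to0$ slowly enough, although $\tv(S_n,G)\to1$.

For the second claim, take $\eta=1/\log n$. By \eqref{eq:exD}, the right hand side in Corollary \ref{cor} is at most $\delta$. The left hand side equals $\delta$, so both do.
\end{proof}

\subsection{Sharpness in relative entropy}

\begin{proposition}
For every $\tau>0$ there is a symmetric sequence with $L_n\asymp1/n$ and $\tv(S_n,G)\to0$ such that $D(S_n)\to\tau$ and $D(X^{(n)})/n\to\tau$. For this sequence, equality holds in \eqref{eq:defect}.
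\end{proposition}

\begin{proof}
For large $n$, take $\delta=\tau/n$ and $\sigma=e^{-n}$ in \eqref{eq:example}. Then $\tv(S_n,G)\le\delta$, and \eqref{eq:exD} gives $D(X^{(n)})/n\le\tau+o(1)$. Let $A$ be the set of points within $n\sigma$ of one of the $n+1$ possible values of $\sum_i\e_i/\sqrt n$. Then $\gamma_1(A)\le2n^2e^{-n}$ and $p:=\P(S_n\in A)\ge(1-o(1))\delta$. By the data processing inequality,
\[
D(S_n)\ge p\log\frac{p}{\gamma_1(A)}-p\ge\tau-o(1).
\]
Both limits now follow from \eqref{eq:HJ}. By \eqref{eq:markov}, the right hand side of \eqref{eq:defect} is at most $\tau$, so equality holds there.
\end{proof}

\section{Extensions}\label{sec:ext}

The R\'enyi entropy of order $\alpha>1$ is $h_\alpha(S)=\frac1{1-\alpha}\log\int f_S^\alpha$. It can detect a tall spike of mass about $2^{-n}$, which is the share of a single sign pattern.

\begin{theorem}\label{thm:renyi}
Fix $K>1$ and $1<\alpha<\infty$. Consider sequences of symmetric, $K$-dominated vectors $X^{(n)}$ for which $S_n$ converges weakly to $G$.
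\begin{enumerate}
\item If $K^{\alpha-1}<2$, every such sequence satisfies $\|f_{S_n}-\varphi\|_\alpha\to0$, and hence $h_\alpha(S_n)\to h_\alpha(G)$.
\item If $K^{\alpha-1}>2$, some such sequence satisfies $h_\alpha(S_n)\to-\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, write $f=f_{S_n}$. Choose $\theta\in(0,1)$ with $K^{\alpha-1}<2^{1-\theta}$, and let $B_1=2K^8$ and $B_2=2K^{2/\theta}\sqrt n$. We apply the two parts of Lemma \ref{lem:flat} with $m=n$, taking $(q,b)=(\lfloor n/4\rfloor,K^8)$ and $(q,b)=(\lfloor\theta n\rfloor,K^{2/\theta})$ respectively. For large $n$, they give
\[
\int_{f>B_1}f\le2K^8e^{-n/30},\qquad \int_{f>B_2}f\le2K^{2/\theta}2^{-(1-\theta)n}.
\]
Domination also gives $f\le K^n\varphi\le K^n$. Therefore
\[
\int_{f>B_1}f^\alpha\le B_2^{\alpha-1}\cdot2K^8e^{-n/30}+K^{n(\alpha-1)}\cdot2K^{2/\theta}2^{-(1-\theta)n}\to0 .
\]
By Theorem \ref{thm:clt}, the uniformly bounded functions $\min(f,B_1)$ converge to $\varphi$ in $L^1$, and so in $L^\alpha$. This proves the first part.

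For the second part, let $n$ be large, and let $A$ be the interval centered at $0$ with $\gamma_1(A)=(2K)^{-n}/n$. Let $U$ be the set of $x\in\R^n$ such that $\e\cdot x/\sqrt n\in A$ for some sign vector $\e$. A union bound gives $p:=\frac12K^n\gamma_n(U)\le1/(2n)$. The density
\[
f_X=\big(1-p+\tfrac12K^n\mathbf 1_U\big)\varphi_n
\]
is symmetric and $K$-dominated, and $\tv(S_n,G)\le p$. Since $U$ contains the whole slab $\{\sum_ix_i/\sqrt n\in A\}$, we have $f_{S_n}\ge\frac12K^n\varphi$ on $A$. So, for some $c_\alpha>0$,
\[
\int f_{S_n}^\alpha\ge c_\alpha K^{n\alpha}\gamma_1(A)=\frac{c_\alpha}{n}\Big(\frac{K^{\alpha-1}}2\Big)^n\to\infty.\qedhere
\]
\end{proof}

Without symmetry, the $2^n$ diagonal directions may give different laws, and Theorem \ref{thm:clt} holds on average over them. The conditions on norms and inner products below are those of Diaconis and Freedman \cite{DF} for weak convergence of random projections. Reeves \cite{Ree} gives relative entropy bounds for Gaussian random projections with added noise. Here the directions are discrete and no noise is added.

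\begin{theorem}\label{thm:nonsym}
Let $X^{(n)}$ be random vectors in $\R^n$, not necessarily symmetric, with $\sup_nD(X^{(n)})/n<\infty$. Let $\widetilde X^{(n)}$ be an independent copy of $X^{(n)}$. Suppose that $V_n\to1$, $\ell_n\to0$ and $X^{(n)}\cdot\widetilde X^{(n)}/n\to0$ in probability. Then $\E_\e\tv(S_n^\e,G)\to0$, and \eqref{eq:defect} holds with $\E_\e D(S_n^\e)$ in place of $D(S_n)$.
\end{theorem}

\begin{proof}
If $\sum_ia_i^2\to v$ and $\sum_ia_i^4\to0$, then $\prod_i\cos(a_i\xi)\to e^{-v\xi^2/2}$. We apply this to $a=X/\sqrt n$ with $v=1$, and to $a=(X-\widetilde X)/\sqrt n$ with $v=2$. By bounded convergence,
\[
\E_\e\hat f_\e(\xi)=\E\prod_i\cos\frac{\xi X_i}{\sqrt n}\to e^{-\xi^2/2},\qquad
\E_\e|\hat f_\e(\xi)|^2=\E\prod_i\cos\frac{\xi(X_i-\widetilde X_i)}{\sqrt n}\to e^{-\xi^2}.
\]
These limits give \eqref{eq:weak}, so the proof of Theorem \ref{thm:clt} applies.
\end{proof}

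\section{Conclusion}

For symmetric random vectors, joint entropy controls the regularity of the normalized sum as well as its entropy. A relative entropy of $O(n)$ turns a weak central limit theorem into one in total variation. Under this assumption, the limiting relative entropy of the sum is bounded by the failure of uniform integrability of $\iota$. When $L=O(1/n)$, obstructions to convergence in total variation first appear at relative entropy of order $n\log n$, and noisy lattice distributions attain the optimal constant.

Several questions remain open. The best coefficient of $L$ in \eqref{eq:tv} is $O(Me^{2M})$ and is not $o(e^{2M})$, but we do not know whether the factor $M$ is needed. We have not shown that the rate in \eqref{eq:kl} is optimal, and stronger tail assumptions may allow a rate of $1/n^2$. Finally, Theorem \ref{thm:renyi} does not cover the boundary case $K^{\alpha-1}=2$.

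\appendix
\section{Proofs of lemmas}\label{app}

We first show that, on average over $\e$, a projection of a dominated vector has a bounded density outside a set of very small probability.

\begin{lemma}\label{lem:flat}
Let $m,n,q$ be positive integers. Let $\nu$ be a measure on $\R^m$ of mass at most $1$ with $\nu\le b^q\gamma_m$. For $\e\in\{\pm1\}^m$, let $p_\e$ be the density of the image of $\nu$ under $z\mapsto\e\cdot z/\sqrt n$. Put $\beta(B)=\E_\e\int_{p_\e>B}p_\e$. Then:
\begin{enumerate}
\item $\beta(2b\sqrt{n/m})\le2b\,e^{-m/30}$, provided that $q\le m/4$.
\item $\beta(2b\sqrt n)\le2b\,2^{q-m}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A_\e=\{p_\e>B\}$, and let $a=\E_\e|A_\e|$ be its average Lebesgue measure. Then $a\le\beta(B)/B$. Define $F(z)=\E_\e\mathbf 1\{\e\cdot z/\sqrt n\in A_\e\}$. By H\"older's inequality,
\begin{equation}\label{eq:beta}
\beta(B)=\int F\,d\nu\le b\,\|F\|_{L^q(\gamma_m)} .
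\end{equation}
Let $\e^1,\dots,\e^q$ be independent uniform sign vectors, and let $\Gamma\sim\gamma_m$ be independent of them. Then $\|F\|_{L^q(\gamma_m)}^q$ is the probability that all of the events $H_j=\{\e^j\cdot\Gamma/\sqrt n\in A_{\e^j}\}$ occur.

For the first part, let $\Pi$ be the orthogonal projection onto the span of $\e^1,\dots,\e^{j-1}$. Condition on these vectors and on $\Pi\Gamma$, which together determine $H_1,\dots,H_{j-1}$. Given $\e^j$ as well, $\e^j\cdot\Gamma/\sqrt n$ is Gaussian with variance $(m-\|\Pi\e^j\|^2)/n$. Its density is at most $\sqrt{n/m}$ unless $\|\Pi\e^j\|^2>m/2$. For fixed $\Pi$ and a fresh standard Gaussian vector $\Gamma'$, the bound $\cosh t\le e^{t^2/2}$ gives
\[
\E e^{\|\Pi\e^j\|^2/4}=\E e^{\e^j\cdot\Pi\Gamma'/\sqrt2}\le\E e^{\|\Pi\Gamma'\|^2/4}=2^{\operatorname{rank}(\Pi)/2}\le2^{m/8}.
\]
So the exceptional case has probability at most $(2/e)^{m/8}\le e^{-m/30}$. The conditional probability of $H_j$ is thus at most $a\sqrt{n/m}+e^{-m/30}$, and this also bounds $\|F\|_{L^q(\gamma_m)}$. For $B=2b\sqrt{n/m}$, inequality \eqref{eq:beta} becomes $\beta(B)\le\beta(B)/2+be^{-m/30}$, as required.

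For the second part, let $I$ be the set of $j$ for which $\e^j$ is not in the span of its predecessors. The Gram determinant of $(\e^j)_{j\in I}$ is a positive integer. So, given the signs, the vector $(\e^j\cdot\Gamma/\sqrt n)_{j\in I}$ has density at most $n^{|I|/2}$. Hence
\[
\|F\|_{L^q(\gamma_m)}^q\le\E\prod_{j=1}^q\big(\sqrt n\,|A_{\e^j}|\,\mathbf 1_{j\in I}+\mathbf 1_{j\notin I}\big).
\]
A subspace of dimension $d$ contains at most $2^d$ sign vectors \cite{Odl}, because some $d$ coordinates determine its points. Given the earlier sign vectors, the $j$-th factor therefore has mean at most $a\sqrt n+2^{q-m}$. So $\|F\|_{L^q(\gamma_m)}\le a\sqrt n+2^{q-m}$, and we conclude from \eqref{eq:beta} as before.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Since $T\ge C_0$ and $n\ge T^2$, we may make $T$ and $n$ as large as we need by increasing $C_0$. Set
\[
q=\Big\lfloor\frac{n}{21\log T}\Big\rfloor,\qquad r=\frac nq,\qquad m=4q,\qquad k=n-m .
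\]
Then $q\ge2$, $21\log T\le r\le42\log T$, and $k/q=r-4$. The function $T/\sqrt{\log T}$ is increasing for $T\ge e$, and at $T=C_0K\sqrt{\log K}$ it is at least $C_0K/\sqrt{2+\log C_0}$. For large $C_0$, it follows that
\begin{equation}\label{eq:ratio}
2K\sqrt r/T\le1/e .
\end{equation}

Write $X=(Y,Z)\in\R^k\times\R^m$, and split $\e=(\e',\e'')$ in the same way. Let $Q=f_Y/\varphi_k$, and let $b(y)=K^rQ(y)^{-1/q}$ wherever $Q(y)>0$. Given $Y=y$, the density of $Z$ is at most $b(y)^q\varphi_m$. As $\int Q\,d\gamma_k=1$, H\"older's inequality shows that every function $\kappa\ge0$ satisfies
\begin{equation}\label{eq:holder}
\E[\kappa(Y)b(Y)]=K^r\int\kappa\,Q^{1-1/q}\,d\gamma_k\le K^r\|\kappa\|_{L^q(\gamma_k)} .
\end{equation}

\emph{Step 1: truncation using $Z$.} Let $p_{y,\e''}$ be the conditional density of $\e''\cdot Z/\sqrt n$ given $Y=y$. Define
\[
u_{y,\e''}=p_{y,\e''}\mathbf 1\{p_{y,\e''}\le b(y)\sqrt r\},\qquad g_\e(s)=\E\,u_{Y,\e''}\big(s-\e'\cdot Y/\sqrt n\big).
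\]
Then $0\le g_\e\le f_\e$ and $\|u_{y,\e''}\|_2^2\le b(y)\sqrt r$. Note that $\sqrt r=2\sqrt{n/m}$. The first part of Lemma \ref{lem:flat}, followed by \eqref{eq:holder} with $\kappa=1$, gives
\begin{equation}\label{eq:step1}
\E_\e\|f_\e-g_\e\|_1\le2K^re^{-m/30}\le n^{-4}\le T^{-8}.
\end{equation}
The middle inequality holds for large $n$, because $K\le T\le\sqrt n$ implies $K^r\le e^{11\log^2n}$ and $m\ge4n/(21\log n)$.

\emph{Step 2: Fourier decay using $Y$.} Fix $\e''$ and omit it from $u_{y,\e''}$. Let $\widetilde Y$ be an independent copy of $Y$, and let $\kappa_\xi(y)=\prod_{i\le k}|\cos(\xi y_i/\sqrt n)|$. Expanding the square and averaging over $\e'$, we get
\begin{equation}\label{eq:schur}
\E_{\e'}|\hat g_\e(\xi)|^2\le\E\Big[\kappa_\xi(Y-\widetilde Y)\,|\hat u_Y(\xi)|\,|\hat u_{\widetilde Y}(\xi)|\Big]
\le\E\Big[\kappa_\xi(Y-\widetilde Y)\,b(\widetilde Y)\,\frac{|\hat u_Y(\xi)|^2}{b(Y)}\Big].
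\end{equation}
The second inequality uses $2st\le cs^2+t^2/c$ with $c=b(\widetilde Y)/b(Y)$, and the exchangeability of $Y$ and $\widetilde Y$.

Let $\lambda>0$ and $t\in\R$. The superlevel sets of a Gaussian density are intervals, and an interval of length $d$ meets a translate of $\pi\mathbb Z$ in at most $d/\pi+1$ points. So the density of $t+\lambda G$ modulo $\pi$ is at most $1/\pi+1/(\lambda\sqrt{2\pi})$. Since $|\cos s|\le e^{-s^2/2}$ on $[-\pi/2,\pi/2]$, it follows that
\[
\E|\cos(t+\lambda G)|^q\le\sqrt{\frac{2\pi}q}\Big(\frac1\pi+\frac1{\lambda\sqrt{2\pi}}\Big)\le\frac{1+1/\lambda}{\sqrt q}.
\]
Suppose that $|\xi|\ge T$ and take $\lambda=|\xi|/\sqrt n$. As $T\le\sqrt n$, the last bound is at most $2\sqrt r/T$. Multiplying over the $k$ coordinates, we find that for every $y$,
\[
\|\kappa_\xi(y-\cdot)\|_{L^q(\gamma_k)}\le(2\sqrt r/T)^{r-4}.
\]
We now take the expectation over $\widetilde Y$ in \eqref{eq:schur}, using \eqref{eq:holder} and \eqref{eq:ratio}:
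\[
\E_{\e'}|\hat g_\e(\xi)|^2\le K^4e^{4-r}\,\E\frac{|\hat u_Y(\xi)|^2}{b(Y)}\qquad\text{for }|\xi|\ge T.
\]
The multiplier $1-\hat w(\xi/T)$ lies in $[0,1]$ and vanishes for $|\xi|\le T$. Plancherel's identity and $\|u_y\|_2^2\le b(y)\sqrt r$ therefore give
\begin{equation}\label{eq:step2}
\E_\e\|g_\e-g_\e*w_T\|_2^2\le K^4e^{4-r}\sqrt r\le e^4T^{-17}\sqrt{42\log T}\le T^{-16}.
\end{equation}

\emph{Step 3: the weighted norm.} On $|s|\le T^2$, write $f_\e=g_\e+(f_\e-g_\e)$ and apply the Cauchy--Schwarz inequality to the first part. On $|s|>T^2$, use $1+s^2\le2T^{-4}s^4$. Since $\int(1+s^4)|w_T|\le C$, we obtain
\[
\|f_\e-f_\e*w_T\|_*\le CT^5\|g_\e-g_\e*w_T\|_2+CT^4\|f_\e-g_\e\|_1+CT^{-4}\Big(1+\int s^4f_\e\Big).
\]
By \eqref{eq:fourth} with $M=\log K$, we have $\E_\e\int s^4f_\e\le75K\le75T$. Averaging over $\e$ and using \eqref{eq:step1} and \eqref{eq:step2} proves the lemma.
\end{proof}

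\begin{proof}[Proof of Lemma \ref{lem:entropy}]
We use the entropic form of the geometric Brascamp--Lieb inequality \cite{CCE}. It states that if unit vectors $v_j$ and weights $c_j>0$ satisfy $\sum_jc_jv_jv_j^T=I_n$, then $\sum_jc_jD(v_j\cdot X)\le D(X)$. Taking the vectors $\e/\sqrt n$ with weights $n2^{-n}$ gives
\begin{equation}\label{eq:BL}
\E_\e D(S^\e)\le D(X)/n
\end{equation}
for every $X$. For symmetric $X$, this is \eqref{eq:HJ}.

Let $p=\P(\iota>M)$. Below, terms conditioned on a null event are read as $0$. The law of $X$ given $\{\iota>M\}$ has relative entropy $n\E[\iota\mid\iota>M]+\log(1/p)$. By convexity of $D$, and \eqref{eq:BL} applied to that law,
\[
\E_\e D(S^\e)\le\E_\e\int f_\e^M\log\frac{f_\e^M}{\varphi}+(1-p)\log\frac1{1-p}+\E[\iota;\,\iota>M]+\frac pn\log\frac1p .
\]
The second term is at most $p$. The last is at most $p+e^{-n}$, as we see by treating $p\ge e^{-n}$ and $p<e^{-n}$ separately.

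We split the first integral along $A_\e=\{f_\e^M>2e^{8M}\}$. The measure $\P(X\in\cdot\,,\ \iota\le M)$ is at most $e^{nM}\gamma_n$, so $\log(f_\e^M/\varphi)\le nM$. Apply the first part of Lemma \ref{lem:flat} to this measure with $m=n$, $q=\lfloor n/4\rfloor\ge n/8$ and $b=e^{8M}$. It shows that the average contribution of $A_\e$ is at most $2nMe^{8M-n/30}$. Off $A_\e$, the inequality $t\log t\le(t-1)_+(1+\log_+t)$ gives
\[
f_\e^M\log\frac{f_\e^M}{\varphi}\le(f_\e^M-\varphi)_+\Big(1+\log\frac{2e^{8M}}{\varphi}\Big)\le CM(1+s^2)(f_\e^M-\varphi)_+ .
\]
Adding these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Let $a_j=x_j/\sqrt n$, and consider the entire function
\[
\rho(z)=\prod_j\cos(a_jz)-\prod_je^{-a_j^2z^2/2}.
\]
Take $z=\xi+iy$ with $|\xi|\le3T$ and $|y|\le1$. By hypothesis, $a_j^2\le\sqrt\ell\le1/8$ and $\ell\xi^2\le9/64$. We have $|\cos(a_jz)|^2=1-\sin^2(a_j\xi)+\sinh^2(a_jy)$. Also, $\sin^2t\ge t^2-t^4/3$ for real $t$, and $\sinh^2t\le2t^2$ for $|t|\le1$. It follows that
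\[
\max\big(|\cos(a_jz)|,\ |e^{-a_j^2z^2/2}|\big)\le\exp\big(-a_j^2\xi^2/2+a_j^4\xi^4/6+a_j^2\big).
\]
Moreover, $|\cos\zeta-e^{-\zeta^2/2}|\le C|\zeta|^4$ when $|\operatorname{Im}\zeta|\le1$. Replacing one factor at a time, we obtain
\[
|\rho(z)|\le C\sum_ja_j^4|z|^4\exp\big(-(V-a_j^2)\xi^2/2+\ell\xi^4/6+V\big)\le C\ell\,|z|^4e^{-\xi^2/8}.
\]
By Cauchy's estimates on unit discs, $\rho$ and its first three derivatives are bounded by $C\ell e^{-\xi^2/20}$ on $[-2T,2T]$.

The Fourier transform of $u=\mu_x*w_T-\psi_V$ is
\[
\hat u(\xi)=\rho(\xi)\hat w(\xi/T)-\big(1-\hat w(\xi/T)\big)e^{-V\xi^2/2}.
\]
The first term vanishes for $|\xi|\ge2T$ and the second for $|\xi|\le T$. Hence $\|\hat u\|_2+\|\hat u'''\|_2\le C\ell+Ce^{-T^2/10}\le CT^{-2}$. Finally, the Cauchy--Schwarz inequality and Plancherel's identity give
\[
\|u\|_*\le C\|(1+|s|^3)u\|_2\le C\big(\|\hat u\|_2+\|\hat u'''\|_2\big)\le CT^{-2}.\qedhere
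\]
\end{proof}

\end{document}
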